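\documentclass[a4paper]{article}

\usepackage[authoryear]{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{lmodern}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ralg}{\mathbb{R}_{\mathrm{alg}}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\aaa}{\mathbf{a}}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{plain}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}

\begin{document}
\title{The Existence of Rational-Function Answers\\
Is Decidable for One Variable\\ and Undecidable for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Extended quantifier elimination solves an existential problem over the reals
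  by finitely many terms in its parameters. We ask whether these answers can be
  chosen to be rational functions. We prove that this is undecidable already for
  problems built from strict inequalities with two quantified variables and
  three parameters, and also with three quantified variables and two parameters.
  It remains undecidable when an answer containing a single square root is
  supplied with the input. For one quantified variable we give a decision
  procedure, which admits arbitrary constraints and any number of parameters.
  Strict problems with one parameter are decidable too, provided that the
  answers may have real algebraic coefficients. As a consequence, the
  $\forall^*\exists$ fragment of the theory of ordered fields is decidable,
  while its $\forall^3\exists^2$ and $\forall^2\exists^3$ fragments are not.
\end{abstract}

\section{Introduction}
For an existential problem over the reals, extended quantifier elimination
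returns a finite case distinction on the parameters together with a solution term
for each case \citep{Weispfenning:97d}. With virtual substitution, these answers
are built by field operations in the linear case \citep{Weispfenning:88}, and
they contain square roots, possibly nested, in the quadratic case
\citep{Weispfenning:97b}. \cite{KSD} improve such answers in two ways once the
parameters have been fixed. They remove infinitesimal and infinite symbols, and
they heuristically trade root expressions for rational numbers. They leave
unfixed parameters for future work.

We study the parametric form of the second improvement: \emph{Does a given
problem have answers that are rational functions of its parameters?} The most
promising case is that of strict inequalities. There the solution sets are open,
so that for fixed parameters every solvable problem has a solution in rational
numbers. One might thus expect a question of approximation, within the reach of
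real algebraic algorithms. We show that this expectation fails as soon as there
are two quantified variables. For problems with $m$ parameters and $n$ quantified
variables our results are the following.
\begin{enumerate}[(i)]
\item The question is undecidable whenever $m\geq2$, $n\geq2$, and $m+n\geq5$.
  This holds for strict inequalities, and for answers with coefficients in any
  subfield of $\R$ (Theorem~\ref{TH:undec}).
\item It is decidable for $n=1$ and arbitrary $m$. This holds for arbitrary
  constraints, and for rational as well as real algebraic coefficients
  (Theorem~\ref{TH:onevar}).
\item It is decidable for $m=1$ and arbitrary $n$, provided that the inequalities
  are strict and real algebraic coefficients are admitted
  (Theorem~\ref{TH:onepar}).
\end{enumerate}
For strict problems and real algebraic coefficients this settles all pairs
$(m,n)$ except $(2,2)$, which we leave open.

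The closest earlier work is by \cite{Denef}, who proved Hilbert's tenth problem
undecidable for rational functions over a formally real field. His theorem
readily implies that our question is undecidable for equations in sufficiently
many variables. We borrow his idea to represent an integer by a point on an
elliptic curve over a function field, and to read it off a leading coefficient.
That method has been extended to many other function fields, e.g., by
\cite{KimRoush} and \cite{MoretBailly}. Denef's encoding spends one point, and
thus two variables, on each integer unknown, and the undecidability result of
\cite{Sun} over $\Z$ uses eleven unknowns. Our main new ingredient is a
construction that stores arbitrarily many integers in a \emph{single} point. For
any lattice of integer polynomials we produce a function field over which the
leading coefficients of the points form exactly that lattice. Packing many
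unknowns into the digits of one is, in itself, a classical device
\citep{MatiyasevichRobinson}.

On the positive side, \cite{HongSturm} compute rational-function answers for
systems of strict inequalities in which all coefficients are independent
parameters with prescribed signs, when there are positive solutions for all
parameter values. \cite{Tung} has decided $\forall\exists$ sentences over various
classes of fields without order. Our result (ii) has to deal with all orderings
of all function fields at once, for which we use resolution of singularities.
Result (iii) is a short application of the theorem of \cite{AxKochen} and
\cite{Ershov}. We include it because it shows that two parameters are needed
in~(i).

Section~\ref{SE:concept} defines rational answers and relates them to ordered
fields. Section~\ref{SE:curve} contains the construction with elliptic curves.
In Section~\ref{SE:undec} we turn it into strict inequalities and prove
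undecidability. Sections~\ref{SE:onevar} and~\ref{SE:onepar} give the two
decision procedures, and Section~\ref{SE:conclusions} collects what remains open.

\section{The Concept of Rational Answers}\label{SE:concept}
A \emph{problem} is a formula
\begin{displaymath}
  \varphi(\uu)=\exists x_1\dots\exists x_n\,\psi(\xx,\uu),\qquad
  \uu=(u_1,\dots,u_m),
\end{displaymath}
where $\psi$ is a Boolean combination of polynomial equations and inequalities
with integer coefficients. It is \emph{strict} if $\psi$ is an
$\land$-$\lor$-combination of inequalities $f>0$.

Let $k$ be a subfield of $\R$. For a tuple $\ee$ of $n$ fractions of polynomials
from $k[\uu]$, let $\beta_\ee(\uu)$ be the quantifier-free condition that the
denominators do not vanish and $\psi(\ee(\uu),\uu)$ holds. We say that $\varphi$
\emph{has rational answers over $k$} if there are finitely many tuples $\ee_1$,
\dots,~$\ee_l$ with
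\begin{displaymath}
  \R\models\varphi\longleftrightarrow\beta_{\ee_1}\lor\dots\lor\beta_{\ee_l}.
\end{displaymath}
In that case the rows $[\,\beta_{\ee_i}\mid\xx=\ee_i\,]$ form an extended
quantifier elimination result in the sense of \cite{KSD}. For fixed $l$ and fixed
degrees this is a first-order condition on the coefficients. Hence it makes no
difference whether $k$ is $\R$ or the field $\Ralg$ of real algebraic numbers.
For $k=\Q$ and $k=\Ralg$ each candidate list can be checked, so the problems with
rational answers are recursively enumerable.

The following criterion is an instance of Herbrand's theorem.

\begin{lemma}[Answers and Ordered Fields]\label{LE:herbrand}
  A problem $\varphi$ has rational answers over $k$ if and only if the following
  holds for every ordered extension field $K$ of $k$ and every $\aaa\in K^m$: If
  $\psi(\xx,\aaa)$ has a solution in the real closure of $K$, then it has one
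  in~$K$.
\end{lemma}
\begin{proof}
  The equivalence defining rational answers transfers from $\R$ to the real
  closure of $K$, and there some $\ee_i(\aaa)\in K^n$ is a solution. Conversely,
  assume that there are no rational answers. Then $\varphi$ together with all
  $\lnot\beta_\ee$ is finitely satisfiable in $\R$. By compactness, it is
  satisfied by some $\aaa$ in an elementary extension of $\R$. Every tuple over
  $K=k(\aaa)$ has the form $\ee(\aaa)$, so there is no solution in $K$.
\end{proof}

By the lemma, adding unused parameters or variables does not affect the existence
of rational answers. The next example shows that strict problems need not have
any. It will also serve as a building block.

\begin{proposition}[An Unavoidable Square Root]\label{PR:escape}
  The problem
  \begin{displaymath}
    \exists x\,(0<s<1\land s<x^2<2s)
  \end{displaymath}
  has the answer $x=\frac12\sqrt{6s}$. For each $\delta>0$, finitely many
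  rational numbers suffice as answers for $\delta\leq s<1$. Nevertheless, there
  are no rational answers over $\R$.
\end{proposition}
\begin{proof}
  The first claim is clear. The open intervals $\mathopen]q^2/2,q^2\mathclose[$
  for $q\in\Q$ cover the compact set $[\delta,1]$, which gives the second one.
  For the third one, order $\R(s)$ such that $s$ is a positive infinitesimal.
  Then even $s\leq x^2\leq2s$ would force $x^2$ to have a simple zero at $s=0$.
\end{proof}

Hence, in a disjunction $s<x^2<2s\lor\mu$, the second part $\mu$ has to be solved
for small $s$, and only there. For instance, if $\mu$ is a polynomial equation,
then there are rational answers for $0<s<1$ if and only if $\mu$ has a solution
in $k(s)$. This is how the theorem of \cite{Denef} applies to our question.

\section{Many Integers in One Point of an\\ Elliptic Curve}\label{SE:curve}
We first restate Hilbert's tenth problem as the search for one square in a coset
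of a lattice.

\begin{lemma}[Squares in a Coset]\label{LE:coset}
  From a Diophantine equation one can compute a positive integer $N$, a
  polynomial $\lambda\in\Z[T]$, and finitely many generators of a nonzero
  subgroup $\Lambda_0\subseteq\Z[T]$, all of degree less than $4N$, with the
  following properties.
  \begin{enumerate}[(i)]
  \item If the equation is solvable in integers, then $a^2\in\lambda+\Lambda_0$
    for some $a\in\Z[T]$ of degree less than $2N$.
  \item Otherwise, no element of $\lambda+\Lambda_0$ is a square in $\R(T)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Rewrite the equation as a system of quadratic equations in integer unknowns
  $n_1$, \dots,~$n_l$, where $n_l$ does not actually occur. Replace each product
  $n_in_j$, $i\leq j$, with a new unknown $m_{ij}$. This yields a linear system.
  If it has no integer solution, start over with the unsolvable equation
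  $n_1^2=2$. Otherwise its integer solutions form a computable coset of a
  lattice. Put $N=2^{l+1}$ and $e_i=N+2^i$, and let $\lambda+\Lambda_0$ be the
  set of the corresponding polynomials
  \begin{displaymath}
    f=1+2\sum_in_iT^{e_i}+\sum_im_{ii}T^{2e_i}+2\sum_{i<j}m_{ij}T^{e_i+e_j}.
  \end{displaymath}
  We have $N<e_i<2N$, and the sums $e_i+e_j$ for $i\leq j$ are pairwise distinct.
  Therefore $f$ is the square of $a_0=1+\sum_in_iT^{e_i}$ if and only if
  $m_{ij}=n_in_j$ for all $i\leq j$. This proves (i).

  Assume that $f=a^2$ with $a\in\R(T)$. Then $a$ is a polynomial of degree less
  than $2N$, without loss of generality with $a(0)=1$. Since $T^{2N}$ divides
  $f-a_0^2=(a-a_0)(a+a_0)$, and $a+a_0$ does not vanish at $0$, we obtain
  $a=a_0$. So the $n_i$ solve the quadratic system.
\end{proof}

\subsection{The Curve and Its Points}
For the rest of this section, $\theta$ is either an indeterminate or the positive
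real number $2^{1/d}$ for some $d\geq2$. We are given nonzero elements
$\theta_1$, \dots,~$\theta_r\in\Z[\theta]$, where $r\geq2$ and repetitions are
allowed. Let $\Lambda$ be the additive group that they generate. Our aim is to
realize $\Lambda$ as a set of leading coefficients on the fixed elliptic curve
\begin{displaymath}
  E\colon\quad Y^2=g(X),\qquad g(X)=(1+X)(1+2X)(1+3X).
\end{displaymath}
Its neutral element is the point at infinity. It is easy to adjoin points with
leading coefficients $\theta_i$. The difficulty is to exclude further points, and
the next lemma prepares for this.

\begin{lemma}[Choice of Branch Points]\label{LE:branch}
  One can compute $b_1$, \dots,~$b_r\in\Z[\theta]$ such that the $4r$ elements
  \begin{displaymath}
    \rho_{ij}=b_i+j\theta_i,\qquad 1\leq i\leq r,\quad 0\leq j\leq3,
  \end{displaymath}
  have the following property. For all $(i,j)$ and $(i',j')$ with $i\neq i'$
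  there is a maximal ideal of $\Z[\theta]$, of residue characteristic at least
  $5$, modulo which $\rho_{ij}$ and $\rho_{i'j'}$ are congruent to $1$ while the
  other $4r-2$ elements are not. In particular, the $\rho_{ij}$ are nonzero and
  pairwise distinct.
\end{lemma}
\begin{proof}
  Infinitely many maximal ideals do not contain $6\theta_1\cdots\theta_r$. Choose
  a different one for each of the finitely many requirements. Modulo that ideal,
  prescribe $b_i\equiv1-j\theta_i$ and $b_{i'}\equiv1-j'\theta_{i'}$. For every
  other index $l$, prescribe for $b_l$ a residue different from $1$,
  $1-\theta_l$, $1-2\theta_l$, and $1-3\theta_l$. Then apply the Chinese
  remainder theorem. To see that $\rho_{ij}\neq\rho_{i'j'}$ for $i\neq i'$, use
  the ideal belonging to $(i,j)$ and $(i',j'')$ for some $j''\neq j'$.
\end{proof}

With a new indeterminate $s$ we define
\begin{displaymath}
  D_i=\prod_{j=0}^3(1+\rho_{ij}s),\qquad
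  P_i=\biggl(\frac{\theta_is}{1+b_is},\ \frac{\sqrt{D_i}}{(1+b_is)^2}\biggr).
\end{displaymath}
Here $\sqrt{D_i}$ denotes the power series in $s$ with constant term $1$. Direct
substitution shows that $P_i$ lies on $E$. For a formally real field
$F\supseteq\Z[\theta]$ let
\begin{displaymath}
  \kappa=F\bigl(s,\sqrt{D_1},\dots,\sqrt{D_r}\bigr)\subseteq F((s)).
\end{displaymath}
The $D_i$ are squarefree and pairwise coprime, so $\kappa/F(s)$ has the Galois
group $(\Z/2\Z)^r$.

We use the usual $2$-descent \citep[Proposition~X.1.4]{Silverman}, which is valid
over any field $K$ of characteristic zero: For an elliptic curve
$A\colon Y^2=\prod_{j=1}^3(X-e_j)$ with $e_j\in K$ there is an injective
homomorphism $A(K)/2A(K)\to(K^*/K^{*2})^3$ that maps each point $(X,Y)$ with
$Y\neq0$ to $(X-e_1,X-e_2,X-e_3)$.

\begin{proposition}[No Further Points]\label{PR:points}
  $E(\kappa)=E(F)+\Z P_1+\dots+\Z P_r$.
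\end{proposition}
\begin{proof}
  Denote the right hand side by $G$, and let $\bar F$ be the algebraic closure of
  $F$. Points in $E(\kappa)$ are morphisms from a curve to $E$. Since $F$ is
  algebraically closed in $\kappa$, the constant ones form $E(F)$. In particular,
  all torsion points lie in $E(F)$. For $I\subseteq\{1,\dots,r\}$ put
  $D_I=\prod_{i\in I}D_i$.

  \emph{Step 1: For $|I|\geq2$, the group $A$ of $\bar F(s)$-points of the twist
  $D_IY^2=g(X)$ is finite.} It is finitely generated. Indeed, it maps to the
  group of homomorphisms from the Jacobian of $y^2=D_I(s)$ to $E$, and the kernel
  consists of constant points of order at most $2$.

  Let $(X,Y)\in A$ with $Y\neq0$, and put $e_j=-1/j$. Consider a valuation $w$ of
  $\bar F(s)$ with residue characteristic different from $2$ and $3$. If
  $w(X)<0$, then the three values $w(X-e_j)$ are equal. Otherwise at most one of
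  them is nonzero. Their sum is $w(D_I)+2w(Y)$. Calling a value even if it is
  divisible by $2$ in the value group, we conclude:
  \begin{equation}\label{EQ:even}
    \text{If $w(D_I)$ is even, then so is each $w(X-e_j)$.}
  \end{equation}
  Fix $j$, and let $S_I$ be the set of the $4|I|$ elements $\rho$ occurring in
  $D_I$. Applying (\ref{EQ:even}) to the points of the affine line where
  $D_I\neq0$, we find a subset $S\subseteq S_I$ such that
  $X-e_j\equiv\prod_{\rho\in S}(1+\rho s)$ modulo squares.

  Now let $\rho$, $\rho'\in S_I$ belong to different factors $D_i$. Extend the
  reduction modulo their maximal ideal from Lemma~\ref{LE:branch} to a place of
  $\bar F$, with value group $\Gamma$. Take its Gauss extension to $\bar F(s)$,
  and compose it with the order at $s=-1$ on the residue field. The result is a
  valuation $w$ with value group $\Gamma\times\Z$. Both $1+\rho s$ and
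  $1+\rho's$ have the value $(0,1)$, and all other factors of $D_I$ have the
  value zero. By (\ref{EQ:even}), $S$ contains both or none of $\rho$ and
  $\rho'$. Since $|I|\geq2$, such pairs connect all of $S_I$. Hence $S$ is empty
  or equal to $S_I$.

  Thus each $X-e_j$ is $1$ or $D_I$ modulo squares. The descent map of the twist
  sends $(X,Y)$ to the three classes $D_I(X-e_j)$, whose product is trivial. So
  it takes at most four values on points with $Y\neq0$. If $A$ were infinite,
  then $A/2A$ would have at least eight elements, because $A$ has full
  $2$-torsion, and each of them would be represented by such a point. Therefore
  $A$ is finite.

  \emph{Step 2: $2^rE(\kappa)\subseteq G$.} Let $\chi_I$ be the character of the
  Galois group belonging to $\sqrt{D_I}$. For $Q\in E(\kappa)$ we have
  \begin{displaymath}
    2^rQ=\sum_IQ_I,\qquad Q_I=\sum_\sigma\chi_I(\sigma)\,\sigma Q.
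  \end{displaymath}
  The point $Q_\emptyset$ is defined over $F(s)$ and thus constant. For
  $|I|\geq2$, the point $Q_I$ comes from the twist by $D_I$. It is torsion by
  Step~1, and thus constant. The point $Q_{\{i\}}$ is defined over
  $F(s,\sqrt{D_i})$, which is the function field of $E$ with generic point $P_i$.
  So it is a constant plus the image of $P_i$ under an endomorphism defined over
  $F$. These endomorphisms embed into $F$ via their action on differentials, and
  $F$ contains no imaginary quadratic field. Hence they are integers, and
  $Q_{\{i\}}\in G$.

  \emph{Step 3: If $Q\in E(\kappa)$ and $2Q\in G$, then $Q\in G$.} Changing $Q$
  by an element of $G$, we may assume that $2Q$ is a constant plus
  $\sum_{i\in I}P_i$ for some $I$. We apply the first component of the descent
  map for $E$ over $\bar F\kappa$. Constant points are divisible by $2$ there. It
  follows that
  \begin{displaymath}
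    \prod_{i\in I}\bigl(1+X(P_i)\bigr)=\prod_{i\in I}\frac{1+\rho_{i1}s}{1+\rho_{i0}s}
  \end{displaymath}
  is a square in $\bar F\kappa$. By Kummer theory, it equals some $D_J$ modulo
  squares of $\bar F(s)$. However, for $i\in I$ it involves exactly two of the
  four factors of $D_i$. Hence $I=\emptyset$, and $Q$ is constant.

  Steps~2 and~3 together yield $E(\kappa)=G$.
\end{proof}

The pullback of the invariant differential $dX/Y$ along a point $Q\in E(\kappa)$
has the form $f\,ds$ with $f\in F[[s]]$. Put $\partial Q=f(0)$. This is additive
in $Q$ \citep[Section~III.5]{Silverman}, it vanishes on $E(F)$, and
$\partial P_i=\theta_i$. Hence $\partial E(\kappa)=\Lambda$.

\begin{corollary}[Leading Coefficients]\label{CO:leading}
  Let $x\in\kappa$ have an expansion $x=as+O(s^2)$ with $a\in F$. If $g(x)$ is a
  square in $\kappa$, then $a\in\Lambda$.
\end{corollary}
\begin{proof}
  Choose $y\in\kappa$ with $y^2=g(x)$ and $y(0)=1$. Then $a=\partial(x,y)$.
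\end{proof}

\subsection{A Hypersurface in Parameter Space}\label{SE:hyper}
Rational answers cannot mention the square roots $\sqrt{D_i}$. We make them
available as restrictions of rational functions to a hypersurface. Put
\begin{displaymath}
  V=\theta+\sum_{i=1}^r2^i\bigl(\sqrt{D_i}-1\bigr)=\theta+O(s).
\end{displaymath}
If $\theta$ is an indeterminate, then our parameters are $(s,\theta,v)$, our base
point is $p=(0,0,0)$, and we put $Z=\Z[s,\theta]$. If $\theta=2^{1/d}$, then our
parameters are $(s,v)$, our base point is $p=(0,\theta)$, and we put $Z=\Z[s]$.
In both cases the ring $Z'=\Z[s,\theta,\sqrt{D_1},\dots,\sqrt{D_r}]$ is integral
over $Z$. We define
\begin{displaymath}
  c=\prod_\sigma(v-\sigma V)\in Z[v],
\end{displaymath}
where $\sigma$ runs through the $Z$-embeddings of $Z'$ into an algebraic closure
of its fraction field. This is a computable integer polynomial in the parameters.

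At the base point, the roots $\sigma V$ specialize to
$\theta'-2\sum_{i\in J}2^i$ for the subsets $J\subseteq\{1,\dots,r\}$. Here
$\theta'=0$ in the first case, and $\theta'$ runs through the conjugates of
$\theta$ in the second case. The last coordinate of $p$ occurs exactly once among
these numbers. Thus the derivative $c_v$ does not vanish at $p$, and near $p$ the
hypersurface $c=0$ is the graph of the analytic function $V$.

Let $\OO$ be the local ring of those rational functions of the parameters, with
coefficients in $\Q$, whose denominators do not vanish at $p$. For $f\in\OO$ let
$f|_V\in\Q(\theta)[[s]]$ be the result of substituting $V$ for $v$. As real
functions near $p$,
\begin{equation}\label{EQ:near}
  f=f|_V+O(|c|).
\end{equation}

\begin{lemma}[Rational Lifts]\label{LE:lift}
  For each $a\in\Lambda$ there are $X$, $Y\in\OO$ such that $Y(p)=1$,
  $Y^2-g(X)\in c\,\OO$, and $X=as+O(s^2+|c|)$ near $p$.
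\end{lemma}
\begin{proof}
  For $z\in Z'$ the polynomial $R_z=\sum_\sigma\sigma(z)\,c/(v-\sigma V)$ lies in
  $Z[v]$, and $z=(R_z/c_v)|_V$. So the local ring $\OO|_V$ contains $Z'$, and the
  $P_i$ are points of $E$ over $\OO|_V$. Write $a=\sum_in_i\theta_i$ with
  $n_i\in\Z$, let $P_0=(0,1)$, and put
  \begin{displaymath}
    Q=P_0+\sum_in_i(P_i-P_0)\in E(\OO|_V).
  \end{displaymath}
  All $P_i$ specialize to $P_0$ for $s=0$, in particular at $p$, and therefore so
  does $Q$. Hence the affine coordinates of $Q$ lie in $\OO|_V$. Let $X$,
  $Y\in\OO$ be preimages. Then $Y(p)=1$. Since $\partial Q=a$, the analytic
  function $X|_V$ is $as+O(s^2)$, and (\ref{EQ:near}) yields the estimate.
  Finally, $Y^2-g(X)$ vanishes for $v=V$. So its numerator is divisible by the
  minimal polynomial of $V$, which differs from $c$ by a unit of $\OO$ because
  $c_v(p)\neq0$.
\end{proof}

\section{Undecidability with Two Variables\\ or Two Parameters}\label{SE:undec}
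We now combine the pieces. An inequality whose tolerance tends to zero with $c$
becomes an equation over $\kappa$. An inequality whose tolerance tends to zero
with $s$ becomes an equation between leading coefficients. With only two
variables at hand, we use $y$ twice. Its restriction to $c=0$ completes a point
on $E$, and its first-order deviation from that point provides the square root
required in Lemma~\ref{LE:coset}.

\begin{theorem}[Undecidability of Rational Answers]\label{TH:undec}
  Let $(m,n)$ be $(3,2)$ or $(2,3)$. From a Diophantine equation one can compute
  a strict problem $\varphi$ with $m$ parameters and $n$ quantified variables
  such that the following holds.
  \begin{enumerate}[(a)]
  \item There is an explicit extended quantifier elimination result for $\varphi$
    with one row and one square root.
  \item If the equation is solvable in integers, then $\varphi$ has rational
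    answers over $\Q$.
  \item Otherwise, $\varphi$ has no rational answers over $\R$.
  \end{enumerate}
  Consequently, for every subfield $k$ of $\R$ and all $m$, $n\geq2$ with
  $m+n\geq5$, it is undecidable whether a strict problem with $m$ parameters and
  $n$ quantified variables has rational answers over $k$.
\end{theorem}
\begin{proof}
  The last statement follows from (b), (c), and the undecidability of Hilbert's
  tenth problem \citep{Matiyasevich}. Let $N$, $\lambda$, and $\Lambda_0$ be as
  in Lemma~\ref{LE:coset}.

  \medskip\noindent\emph{Three parameters and two variables.} Apply
  Section~\ref{SE:curve} with an indeterminate $\theta$ and
  $\Lambda=\{\,b(\theta)\mid b\in\Lambda_0\,\}$. Define
  \begin{align*}
    \varphi&=\exists x\exists y\,\bigl(\gamma\land(\theta<x^2<2\theta\lor\mu)\bigr),\\
    \gamma&=\bigl(0<s<\theta<1\land(v-\theta)^2<s\land0<c<s^3\bigr),\\
    \mu&=\Bigl(x^2<s\land
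      \bigl(s(y^2-g(x))^2-c^2(x+\lambda(\theta)s)\bigr)^2<s^3c^4\Bigr).
  \end{align*}
  Then $\varphi$ is equivalent to $\gamma$, with the answer
  $x=\frac12\sqrt{6\theta}$, $y=0$. This proves (a). In terms of
  $z=(y^2-g(x))/c$, the second inequality of $\mu$ reads
  \begin{equation}\label{EQ:z}
    \bigl(sz^2-x-\lambda(\theta)s\bigr)^2<s^3.
  \end{equation}

  For (b), let $a^2=\lambda+b$ with $a\in\Z[T]$ and $b\in\Lambda_0$. Take $X$ and
  $Y$ from Lemma~\ref{LE:lift} for $b(\theta)$, and write $Y^2-g(X)=cz_0$ with
  $z_0\in\OO$. Our answer is
  \begin{displaymath}
    x=X,\qquad y=Y+c\,\frac{a(\theta)-z_0}{2Y}.
  \end{displaymath}
  At points near $p$ that satisfy $\gamma$ we have $x=b(\theta)s+O(s^2)$ and
  $z=a(\theta)+O(c)$. So $x^2=O(s^2)$, and the left hand side of (\ref{EQ:z}) is
  $O(s^4)$. Points satisfying $\gamma$ tend to $p$ as $\theta\to0$. Hence there
  is $\delta>0$ such that our answer satisfies $\mu$ whenever $\gamma$ holds and
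  $\theta<\delta$. For $\theta\geq\delta$, finitely many constant answers suffice
  by Proposition~\ref{PR:escape}.

  For (c), order $F=\R(\theta)$ such that $\theta$ is a positive infinitesimal.
  Order $\kappa\subseteq F((s))$ such that $s$ is positive and infinitesimal over
  $F$. Let $K=\kappa(\varepsilon)$ with $\varepsilon$ infinitesimal over
  $\kappa$, and give the parameter $v$ the value $V+\varepsilon$. Since $V$ is a
  simple root of $c$, we can choose the sign of $\varepsilon$ such that $c$ is
  positive and infinitesimal over $\kappa$. Then $\gamma$ holds. An element
  $f\in K$ that is bounded by elements of $\kappa$ has a value $\bar f\in\kappa$
  at $\varepsilon=0$. Passing to these values preserves weak inequalities, and so
  does passing from $F[[s]]$ to constant terms.

  Assume that there are rational answers over $\R$. By Lemma~\ref{LE:herbrand}
  there is a solution $x$, $y\in K$. If $\theta<x^2<2\theta$, then we obtain
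  $\theta\leq\bar x(0)^2\leq2\theta$ in $\R(\theta)$, which is impossible. So
  $\mu$ holds. This bounds $x$, then $z$, and then $y$ by elements of $\kappa$,
  and it follows that
  \begin{displaymath}
    \bar y^2=g(\bar x),\qquad \bar x^2\leq s,\qquad
    \bigl(s\bar z^2-\bar x-\lambda(\theta)s\bigr)^2\leq s^3.
  \end{displaymath}
  By the second relation, $\bar x$ has positive order in $s$.
  Corollary~\ref{CO:leading} yields $\bar x=b(\theta)s+O(s^2)$ with
  $b\in\Lambda_0$. The third relation now gives
  $\bar z^2=\lambda(\theta)+b(\theta)+O(s)$. Thus $\lambda+b$ is a square in
  $\R(T)$, and the Diophantine equation is solvable.

  \medskip\noindent\emph{Two parameters and three variables.} Here a real
  algebraic number of large degree takes the place of the parameter $\theta$. Put
  $M=4N$, $d=5M$, and $\theta=2^{1/d}$. Let $\Lambda_1\subseteq\Z[T]$ be the
  group generated by $1$, $T$, \dots,~$T^{2N-1}$ and $T^M\Lambda_0$. We claim
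  that the Diophantine equation is solvable if and only if
  \begin{equation}\label{EQ:ab}
    b(\theta)=\theta^M\bigl(a(\theta)^2-\lambda(\theta)\bigr)
    \quad\text{for some $a$, $b\in\Lambda_1$.}
  \end{equation}
  Necessity is Lemma~\ref{LE:coset}(i). Conversely, $b-T^M(a^2-\lambda)$ has
  degree less than $d$, so (\ref{EQ:ab}) implies $b=T^M(a^2-\lambda)$. The
  elements of $\Lambda_1$ divisible by $T^M$ form $T^M\Lambda_0$. Hence
  $a^2\in\lambda+\Lambda_0$, which proves the claim.

  Apply Section~\ref{SE:curve} with $\Lambda=\{\,b(\theta)\mid b\in\Lambda_1\,\}$.
  Define
  \begin{align*}
    \varphi&=\exists x_1\exists x_2\exists y\,\bigl(\gamma\land(s<x_1^2<2s\lor\mu)\bigr),\\
    \gamma&=\bigl(0<s<1\land v>0\land(v^d-2)^2<s\land0<c<s^3\bigr),\\
    \mu&=\bigl(x_1^2<s\land x_2^2<s\land1<y<3\land q^2<c\land h^2<s^5\bigr),
  \end{align*}
  where
  \begin{align*}
    q&=\bigl(y^2+g(x_1)-g(x_2)\bigr)^2-4y^2g(x_1),\\
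    h&=sx_2-v^M\bigl(x_1^2-\lambda(v)s^2\bigr).
  \end{align*}
  All coefficients are integers, and (a) holds as before.

  For (b), take $a$ and $b$ from (\ref{EQ:ab}). Let $(X_1,Y_1)$ and $(X_2,Y_2)$
  be given by Lemma~\ref{LE:lift} for $a(\theta)$ and $b(\theta)$. Our answer is
  $x_1=X_1$, $x_2=X_2$, $y=Y_1+Y_2$. Modulo $c\,\OO$ we have
  $y^2+g(x_1)-g(x_2)\equiv2yY_1$, so that $q\in c\,\OO$. At points near $p$ that
  satisfy $\gamma$, we have $v=\theta+O(s)$ by (\ref{EQ:near}), and furthermore
  \begin{displaymath}
    x_1=a(\theta)s+O(s^2),\qquad x_2=b(\theta)s+O(s^2),\qquad h=O(s^3).
  \end{displaymath}
  Also $y(p)=2$. Points satisfying $\gamma$ tend to $p$ as $s\to0$. Therefore
  $\mu$ holds for all sufficiently small $s$, and Proposition~\ref{PR:escape}
  covers the remaining $s$.

  For (c), take $F=\R$, and construct $K=\kappa(\varepsilon)$ and
  $v=V+\varepsilon$ as before. Again $\gamma$ holds, and $s<x_1^2<2s$ has no
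  solution in $K$. So rational answers over $\R$ would yield a solution of $\mu$
  in $K$. Then $\bar q=0$ and $\bar y\neq0$. Put
  \begin{displaymath}
    y_1=\frac{\bar y^2+g(\bar x_1)-g(\bar x_2)}{2\bar y}\in\kappa.
  \end{displaymath}
  It follows that $y_1^2=g(\bar x_1)$ and $(\bar y-y_1)^2=g(\bar x_2)$. Since
  $\bar x_i^2\leq s$, Corollary~\ref{CO:leading} gives
  $\bar x_1=a(\theta)s+O(s^2)$ and $\bar x_2=b(\theta)s+O(s^2)$ with $a$,
  $b\in\Lambda_1$. By $\bar h^2\leq s^5$, the coefficient of $s^2$ in $\bar h$
  vanishes. As $\bar v=\theta+O(s)$, this is exactly (\ref{EQ:ab}).
\end{proof}

\begin{corollary}[Removal of Roots]\label{CO:roots}
  Consider strict problems with three parameters and two quantified variables.
  No algorithm decides, given such a problem and an answer with a single square
  root, whether there are rational answers. Furthermore, no computable function
  of the input length bounds the length of the shortest rational answers over
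  $\Q$ for the problems that have them.
\end{corollary}
\begin{proof}
  The first claim is contained in the theorem. A computable bound would allow us
  to test all candidates.
\end{proof}

\section{A Decision Procedure for One Variable}\label{SE:onevar}
In this section $k$ is $\Q$ or $\Ralg$, and $n=1$. We already know how to
enumerate the problems with rational answers. It remains to enumerate those
without. By Lemma~\ref{LE:herbrand}, this amounts to finding an ordered field
that is missed by finitely many intervals with algebraic endpoints. There are
uncountably many orderings to consider, and we are going to show that ones with a
finite description suffice.

A \emph{configuration} consists of a finite extension $K\subseteq L$ of finitely
generated fields over $k$, a finite set $\Sigma\subseteq L^*$, and a finite set
of pairs $\{\alpha,\beta\}\subseteq L$, where $\alpha=\beta$ is allowed. An
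ordering of $L$ \emph{blocks} the configuration if it makes all elements of
$\Sigma$ positive, and no element of $K$ lies between the members of any pair.
Throughout, ``between'' includes the endpoints. To \emph{normalize} a pair means
to apply to it a map $x\mapsto(x-a)/b$ with $a\in K$ and $b\in K^*$. This does
not change which orderings block.

For a valuation $w$ we write $wK$ for the value group, $Kw$ for the residue
field, and $\bar\alpha$ for residues. A valuation of an ordered field is
\emph{convex} if its valuation ring is convex. The residue field is then ordered
as well. See \cite{EnglerPrestel} for the standard facts that we use. Note that
an ordered field contains arbitrarily large and arbitrarily small positive
elements relative to any ordered algebraic extension. In particular, if it misses
a nonempty open interval of such an extension, then that interval is bounded, and
the field misses the endpoints too.

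\begin{lemma}[Two Kinds of Gaps]\label{LE:gaps}
  Let $K\subseteq L$ be a finite extension of ordered fields, and let $w$ be a
  convex valuation of $L$ of rank one. Let $\alpha\neq\beta$ be in $L$. No
  element of $K$ lies between $\alpha$ and $\beta$ if and only if, after a
  suitable normalization, one of the following holds:
  \begin{enumerate}[(a)]
  \item $w(\alpha)$, $w(\beta)\geq0$, and no element of $Kw$ lies between
    $\bar\alpha$ and $\bar\beta$.
  \item $\alpha$, $\beta>0$, and no element of $wK$ lies between $w(\alpha)$ and
    $w(\beta)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Both conditions are sufficient by convexity. For necessity put
  $\omega=w(\beta-\alpha)$.

  Assume first that $w(\alpha-x)<\omega$ for all $x\in K$. Let $\hat a$ be the
  trace of $\alpha$ in the extension of completions $\hat L/\hat K$, divided by
  the degree. The residue characteristic is zero, so
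  $w(\hat a-x)\geq w(\alpha-x)$ and hence $w(\alpha-\hat a)\geq w(\alpha-x)$ for
  all $x\in K$. Our assumption implies $\alpha\neq\hat a$. Thus any $a\in K$
  sufficiently close to $\hat a$ maximizes $w(\alpha-a)$. Translate such that
  $a=0$. Then $\beta/\alpha$ has the residue $1$. If $w(\alpha)\notin wK$, we
  have (b) up to a change of sign. Otherwise scale such that $w(\alpha)=0$. Then
  $\bar\alpha=\bar\beta\notin Kw$ by maximality, and we have (a).

  In the remaining case, translate such that $w(\alpha)\geq\omega$. Since $0$ is
  not between $\alpha$ and $\beta$, we may change signs and names to obtain
  $0<\alpha<\beta$. Then $w(\alpha)\geq w(\beta)=w(\beta-\alpha)$. If (b) fails,
  scale by a positive element such that $w(\alpha)\geq0\geq w(\beta)$. If
  $w(\beta)<0$, then any element of $Kw$ greater than $\bar\alpha$ would lift to
  an element between $\alpha$ and $\beta$. So $w(\beta)=0$ and
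  $\bar\alpha<\bar\beta$. Again by lifting, $Kw$ misses
  $\mathopen]\bar\alpha,\bar\beta\mathclose[$. Hence it misses the endpoints too,
  and we have (a).
\end{proof}

Proposition~\ref{PR:escape} exhibits gaps of kind (b). For kind (a), consider the
problem $\exists x\,\bigl((x^2-1-s)^2<t\bigr)$ with $s>0$, and with $t$ positive
and infinitesimal over $k(s)$. The endpoints of its solution intervals have the
residues $\pm\sqrt{1+s}\notin k(s)$.

A valuation of $L$ is \emph{divisorial} if it is trivial on $k$, its value group
is isomorphic to $\Z$, and the transcendence degree of its residue field is one
less than that of~$L$.

\begin{lemma}[Divisorial Valuations Suffice]\label{LE:divisorial}
  Assume that a configuration is blocked by some ordering and contains a pair
  with $\alpha\neq\beta$. Then it is blocked by an ordering for which some
  divisorial valuation is convex.
\end{lemma}
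\begin{proof}
  The given ordering is not Archimedean, since $\Q$ misses an interval. As $L$
  has finite transcendence degree over $\Q$, there is a convex valuation $w$ of
  rank one, say with real values. Normalize all pairs with $\alpha\neq\beta$
  according to Lemma~\ref{LE:gaps}, and add the members of the pairs of kind (b)
  to $\Sigma$. A pair with $\alpha=\beta$ merely requires $\alpha\notin K$, which
  does not depend on the ordering.

  \emph{Step 1: Power series expansions.} The valuation ring of $w$ is a
  localization of the integral closure of the valuation ring of $w|_K$. So each
  member of a pair of kind (a) is a quotient $f_1/f_2$ of elements of that
  integral closure with $w(f_2)=0$. Choose a projective model of $K$ on which the
  coefficients of the corresponding integral equations are regular at the center
  of $w$. On some dense open subset, the normalization in $L$ is \'etale, and the
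  elements of $\Sigma$ and their inverses are integral. By \cite{Hironaka} we may
  assume, after blowing up, that the model is smooth and the complement of such a
  subset is a divisor with simple normal crossings.

  Let $A$ be the local ring at the center of $w$, and let $k_0\subseteq Kw$ be
  its residue field. We can choose regular parameters $t_1$, \dots,~$t_e>0$ of
  $A$ such that the divisor is locally contained in the zero set of
  $t_1\cdots t_e$. The convex extension of $w$ to the real closure $L'$ of $L$ is
  Henselian with a real closed residue field. That field contains the real
  closure $R$ of $k_0$. Hence the valuation ring of $L'$ dominates a copy $A'$ of
  the unramified extension of the Henselization of $A$ with residue field $R$.
  For a positive integer $D$, taking positive roots,
  \begin{displaymath}
    B=A'\bigl[t_1^{1/D},\dots,t_e^{1/D}\bigr]\subseteq L'
  \end{displaymath}
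  is a regular local ring, which is dominated by the same valuation ring.

  The ring $A'[\sqrt{-1}]$ is strictly Henselian of residue characteristic zero.
  By Abhyankar's lemma \citep[Expos\'e~XIII, \S5]{SGA1}, every finite \'etale
  cover of the complement of $t_1\cdots t_e=0$ in its spectrum splits after
  adjoining suitable roots of the $t_i$. Thus for suitable $D$ we have
  \begin{displaymath}
    L\subseteq\operatorname{Frac}(B)\bigl(\sqrt{-1}\bigr)\cap L'=\operatorname{Frac}(B).
  \end{displaymath}
  Since $B$ is integrally closed, the members of the pairs of kind (a) lie in
  $B$, and the elements of $\Sigma$ are units of $B[1/(t_1\cdots t_e)]$. Since
  $B$ is factorial, each element of $\Sigma$ is a monomial $t^{\nu}$,
  $\nu\in\Q^e$, times a unit of $B$ with positive residue. A coefficient field of
  the completion $\hat A$ extends to one of $\hat B$ by Hensel's lemma, so that
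  \begin{displaymath}
    \hat A=k_0[[t_1,\dots,t_e]]\subseteq
    \hat B=R\bigl[\bigl[t_1^{1/D},\dots,t_e^{1/D}\bigr]\bigr].
  \end{displaymath}

  \emph{Step 2: A new ordering.} Let $\ell\colon\Q^e\to\R$ be the linear map
  $\ell(\nu)=w(t^\nu)$. It is positive on the unit vectors, and it lies in the
  real span of the rational linear forms that vanish on its kernel. So there is a
  basis $\ell_1$, \dots,~$\ell_j$ of these forms such that $\ell_1$ is positive
  on the unit vectors. Extend it to a basis $\ell_1$, \dots,~$\ell_e$ of all
  rational forms, and order $\Q^e$ lexicographically by their values. Every
  nonzero series $f\in\hat B$ has a least exponent $w'(f)$. Give $f$ the sign of
  the corresponding coefficient. This defines an ordering of
  $\operatorname{Frac}(\hat B)\supseteq L$, for which $w'$ is a convex valuation.
  On $K$, its values lie in $\Z^e$ and its residues lie in $k_0$.

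  We check that the new ordering blocks. The elements of $\Sigma$ are still
  positive. The members of a pair of kind (a) have the same residues in $R$ as
  before, and no element of $k_0\subseteq Kw$ lies between these. Consider a pair
  of kind (b) with exponents $\nu_1$ and $\nu_2$. An element of $K$ between its
  members would yield $\nu\in\Z^e$ between $\nu_1$ and $\nu_2$. If $j=1$, then
  $\ell$ is a positive multiple of $\ell_1$, so $\ell(\nu)\in wK$ lies between
  $\ell(\nu_1)$ and $\ell(\nu_2)$, contrary to (b). If $j>1$, then
  $\ell(\Z^e)\subseteq wK$ is dense in $\R$, and (b) forces
  $\ell(\nu_1)=\ell(\nu_2)$. Then $\ell_1$, \dots,~$\ell_j$ agree on $\nu_1$ and
  $\nu_2$, and hence on $\nu$. This gives $\ell(\nu)=\ell(\nu_1)$, again contrary
  to (b).

  Finally, $\ell_1\circ w'$ is a convex discrete valuation of $L$. Its residue
  field contains $k_0$ and the residues of $e-1$ independent monomials with
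  exponents in $\Z^e\cap\ker\ell_1$, which are algebraically independent over
  $k_0$. The transcendence degree of $k_0$ is that of $K$ minus $e$. So this
  valuation is divisorial.
\end{proof}

\begin{lemma}[Enumeration of Blocked Configurations]\label{LE:enum}
  The configurations that are blocked by some ordering are recursively
  enumerable.
\end{lemma}
\begin{proof}
  Call a configuration \emph{terminal} if all its pairs satisfy
  $\alpha=\beta\notin K$, and some ordering of $L$ makes $\Sigma$ positive. The
  latter condition holds if and only if, on an affine model of $L$, the set of
  real points where $\Sigma$ is defined and positive has full dimension
  \citep[Chapter~7]{BCR}. So being terminal is decidable.

  A \emph{reduction} of a configuration is obtained as follows. Choose a
  divisorial valuation $w$ of $L$ and an element $\pi$ with $w(\pi)=1$. Normalize
  each pair in some way, and then apply to it one of three rules:
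  \begin{itemize}
  \item If $\alpha=\beta\notin K$, discard it.
  \item If $w(\alpha)$, $w(\beta)\geq0$, replace it with
    $\{\bar\alpha,\bar\beta\}$.
  \item If $\alpha\beta\neq0$ and no element of $wK$ lies between $w(\alpha)$ and
    $w(\beta)$, discard it and add its members to $\Sigma$.
  \end{itemize}
  Then replace each $f\in\Sigma$ with the residue of $f\pi^{-w(f)}$, and replace
  $K\subseteq L$ with $Kw\subseteq Lw$.

  If a reduction is blocked, then so is the original configuration: give each
  $f\in L^*$ the sign of the residue of $f\pi^{-w(f)}$. Conversely, a blocked
  configuration that is not terminal has a blocked reduction. To see this, take
  the ordering and the valuation from Lemma~\ref{LE:divisorial}, choose $\pi>0$,
  and apply Lemma~\ref{LE:gaps}. Each reduction lowers the transcendence degree.
  Hence a configuration is blocked if and only if finitely many reductions lead
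  to a terminal one.

  Reductions can be enumerated. Every divisorial valuation is a place of $L$
  viewed as a function field in one variable over a purely transcendental
  subfield $k(y_1,\dots,y_l)$ of $K$. These places, together with their value
  groups, residue fields, values, and residues, can be computed by rational
  Puiseux expansions \citep{Duval}. This requires only arithmetic and polynomial
  factorization over finitely generated extensions of $k$.
\end{proof}

\begin{theorem}[One Quantified Variable]\label{TH:onevar}
  Let $k$ be $\Q$ or $\Ralg$. It is decidable whether a problem with one
  quantified variable and any number of parameters has rational answers over $k$.
  In the positive case such answers can be computed.
\end{theorem}
\begin{proof}
  For $l\geq1$ compute a quantifier-free formula
  $\chi_l(\uu,\alpha_1,\beta_1,\dots,\alpha_l,\beta_l)$ stating that
  $\psi(x,\uu)$ has a solution, and that each solution lies between $\alpha_i$
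  and $\beta_i$ for some $i$. A \emph{certificate} is a blocked configuration
  with $l$ pairs, together with $\aaa\in K^m$, satisfying the following decidable
  condition: The value of each polynomial of $\chi_l$ at $\aaa$ and the pairs is
  zero or lies in $\Sigma\cup-\Sigma$, and the signs thus prescribed make
  $\chi_l$ true.

  By Lemma~\ref{LE:herbrand}, a certificate excludes rational answers.
  Conversely, if there are no rational answers, then that lemma provides an
  ordered field $K=k(\aaa)$ missed by the nonempty solution set of $\psi(x,\aaa)$
  in its real closure. This set is a finite union of points and intervals. The
  intervals are bounded, and their closures miss $K$ too. Adjoining the points
  and endpoints to $K$ yields a certificate.

  Certificates can be enumerated by Lemma~\ref{LE:enum}. We search in parallel
  for a certificate and for rational answers, and exactly one search succeeds.
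\end{proof}

The full theory of ordered fields is undecidable by the work of \cite{Robinson}.
Our theorems determine how many existential quantifiers this takes after a block
of universal ones.

\begin{corollary}[Fragments of the Theory of Ordered Fields]
  Validity in all ordered fields is decidable for prenex sentences with the
  prefix $\forall^*\exists$. It is undecidable for each of the prefixes
  $\forall^3\exists^2$ and $\forall^2\exists^3$.
\end{corollary}
\begin{proof}
  By Lemma~\ref{LE:herbrand}, $\forall\uu\exists x\,\psi$ is valid in all ordered
  fields if and only if it holds in $\R$ and $\exists x\,\psi$ has rational
  answers over $\Q$. Likewise, a problem $\exists\xx\,\psi$ from the proof of
  Theorem~\ref{TH:undec} has rational answers over $\Q$ if and only if
  $\forall\uu\exists\xx\,(\gamma\longrightarrow\psi)$ is valid in all ordered
  fields.
\end{proof}

\section{A Decision Procedure for One Parameter}\label{SE:onepar}
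In Section~\ref{SE:undec} one dimension of the parameter space served to turn
inequalities into equations, and the others carried the function field $\kappa$.
With a single parameter, the resulting equations are over the field of
coefficients.

\begin{theorem}[One Parameter]\label{TH:onepar}
  It is decidable whether a strict problem with one parameter and any number of
  quantified variables has rational answers over $\Ralg$. In the positive case
  such answers can be computed.
\end{theorem}
\begin{proof}
  The set $U\subseteq\R$ defined by $\varphi$ is open, so it is a finite union of
  disjoint open intervals. Parametrize each of their ends, from the inside, by
  $u=a\pm s$ with $a\in\Ralg$ or by $u=\pm1/s$. Order $\Ralg((s))$ such that $s$
  is a positive infinitesimal. We claim that there are rational answers if and
  only if $\psi$ has a solution in $\Ralg((s))$ for each of these finitely many
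  substitutions.

  Necessity follows from Lemma~\ref{LE:herbrand}. For sufficiency, note that
  truncating a solution at a sufficiently high order preserves all strict
  inequalities that it satisfies. The resulting Laurent polynomials are rational
  functions of $u$, and they solve $\psi$ for all sufficiently small real $s>0$.
  The rest of $U$ is contained in a compact subset of $U$. At each of its points,
  $\psi$ has a solution in $\Q^n$, which remains a solution nearby. Finitely many
  of these constant answers suffice.

  By \cite{AxKochen} and \cite{Ershov}, the theory of $F((s))$ with a constant
  for $s$ is decidable for every field $F$ of characteristic zero with a
  decidable theory. For $F=\Ralg$ the ordering is definable, since $f\geq0$ if
  and only if $f$ or $sf$ is a square. So our criterion is decidable.
\end{proof}

The restriction to real algebraic coefficients is not a technicality. For
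$f\in\Z[\xx]$, the strict problem
\begin{displaymath}
  \exists\xx\,\Bigl(0<s<1\land\bigl(s<x_1^2<2s\lor
  (f(\xx)^2<s\land s(x_1^2+\dots+x_n^2)<1)\bigr)\Bigr)
\end{displaymath}
has rational answers over $\Q$ if and only if $f$ has a rational zero. Indeed,
such a zero is an answer for small $s$. Conversely, a solution in $\Q(s)$ for
infinitesimal $s$ has no pole at $s=0$, and its value there is a zero of $f$.

\section{Conclusions and Future Work}\label{SE:conclusions}
We have shown that no algorithm can recognize whether the roots in parametric
answers are avoidable. This holds for strict inequalities in two quantified
variables and three parameters, although for fixed parameters such problems
always have solutions in rational numbers when they are solvable at all. Any
terminating procedure for removing roots from these answers must therefore be
incomplete. The number of variables is optimal, since one quantified variable
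admits a complete procedure. For strict problems and real algebraic coefficients,
the two parameters in our second construction are optimal as well.

We have not settled the case of two parameters and two variables. Our first
construction needs a third parameter to make the square condition meaningful, and
the second one needs a third variable for a second point on the curve. Our
procedure for one variable is an exhaustive search, and we have no explicit bound
on its running time. Such a bound, or a direct construction of rational test
terms, would be a first step towards using it within virtual substitution.

\end{document}
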